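# A smoothing SAA method with a square-root global guarantee for semidefinite inverse optimal value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse optimal value problem asks for a cost vector in a given box whose optimal value is closest to a target. It is NP-hard. We study forward problems with a bounded, strictly feasible linear matrix inequality of order $m$. We give a deterministic method, polynomial in the real-number model, that solves smoothed subproblems only locally. Up to any prescribed tolerance, its output is at least as good as every cost vector in the box shrunk by a factor $O(\sqrt m)$. When the matrix data are expectations and the relative noise is bounded by $\kappa$, sample average approximation (SAA) preserves this guarantee, with high probability and relative error $\epsilon$, from $O(\kappa^2m/\epsilon^2)$ samples.

The deterministic result holds for every compact convex set with a $\nu$-self-concordant barrier, with factor $O(\sqrt\nu)$. For nonconvex quadratic programming over such sets, the same idea improves the classical range-relative ratio from order $1/\nu^2$ to order $1/\nu$. For general barriers both orders are optimal, unconditionally in the oracle model and, unless P = NP, for barriers computable in polynomial time.

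**Keywords:** Inverse optimal value problem, Sample average approximation, Self-concordant barrier, Approximation algorithm, Nonconvex quadratic programming

## 1 Introduction

Inverse optimization adjusts the data of a model to agree with an observation. The subject began with shortest paths [6] and was extended to linear programs [3] and conic programs [12]. In an inverse optimal value problem, only the objective value is observed. Given a compact convex set $K\subset\mathbb R^n$, a nominal cost $\bar c$, half-widths $r_i\ge0$ and a target $v^*$, put

$$Q(c):=\min_{x\in K}c^Tx,\qquad \mathcal C_\tau:=\{c:\ |c_i-\bar c_i|\le\tau r_i,\ i\in[n]\},\qquad \mathcal C:=\mathcal C_1 .$$

The problem is

$$\min_c\ \tfrac12\,(Q(c)-v^*)^2\quad\text{s.t.}\quad c\in\mathcal C. \tag{1}$$

Ahmed and Guan [2] proved that (1) is NP-hard for linear programs. A variant with a weighted $\ell_1$ norm is studied in [13].

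Lu, Hu, Xue and Chen [15] introduced the stochastic semidefinite version, in which

$$K=\{x:\ X(x)\succeq0\},\qquad X(x):=\mathbb E[X(\xi,x)],\qquad X(\xi,x):=B(\xi)-\sum_{i=1}^n x_iA_i(\xi)\in\mathbb S^m. \tag{2}$$

They replace the expectation by a sample average and smooth the complementarity conditions with the Fischer–Burmeister function. Their convergence theorems concern global minimizers and KKT points of the smoothed subproblems. The first theorem needs a nonconvex problem to be solved globally, and the second does not bound the residual. This leaves open how well local computations can solve (1), and from how many samples.

The optimal residual may be zero, so we measure quality by shrinking the box. For $\rho\ge1$ let

$$e_\rho:=\operatorname{dist}\Big(v^*,\ \big[\min_{\mathcal C_{1/\rho}}Q,\ \max_{\mathcal C}Q\big]\Big). \tag{3}$$

Then $e_1$ is the least value of $|Q(c)-v^*|$ on $\mathcal C$. We say that a method has *factor* $\rho$ if it finds $c\in\mathcal C$ with residual at most $e_\rho$, up to a prescribed tolerance. Such a method solves (1) globally whenever $v^*\ge\min_{\mathcal C_{1/\rho}}Q$.

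Two standard tools give such factors, because the hard part of (1) is to maximize a weighted $\ell_1$ norm over a projective image of $K$. Methods for general convex bodies give $O(\sqrt{n/\log n})$ [5, 14]. If $K$ has a $\nu$-self-concordant barrier, the Dikin ellipsoid [19] combined with Nesterov's relaxation [17] gives $O(\nu)$. In (2) we have $\nu=m$, while $n$ can be of order $m^2$. In that case both factors are of order $m$, up to a logarithm.

Nonconvex quadratic programming is in a similar state. Ellipsoidal rounding gains a fraction of order $1/n^2$ of the range of the objective over a polytope [4, 22, 25], of order $1/m^2$ under $m$ convex quadratic constraints [9] (see also [27]), and of order $1/\nu^2$ in general. Better ratios are known for ellipsoidal constraints with a common center [16] or a common deep interior point [21].

In this paper we prove the following, for compact $K$ with nonempty interior and a $\nu$-self-concordant barrier.

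1. Problem (1) has a deterministic polynomial method with factor $600\sqrt\nu$ (Theorems 3.1 and 3.2). The guarantee holds whichever second-order stationary points of the smoothed subproblems are used.
2. For (2), under Slater's condition, the guarantee passes to the SAA limit with probability one (w.p.1). With relative noise bounded by $\kappa$, the relative sampling error from $N$ samples is $O(\kappa\sqrt{m/N})$ with high probability, whatever $n$ is (Theorem 3.3).
3. For every quadratic objective, a fraction $1/(2400\nu)$ of its range over $K$ can be gained in polynomially many operations (Theorem 3.4).
4. For general barriers, results 1 and 3 are optimal up to absolute constants (Theorem 4.1). The hard sets are not given by matrix inequalities, so this lower bound does not cover algorithms that use the matrices in (2) directly.

The main idea is as follows. At a local solution of a barrier subproblem, the barrier Hessian bounds the negative curvature of the objective. One more convex solve, with the linearized perturbation *reversed*, either finds a good point or bounds the distance to every feasible point in the local norm. In the second case the local curvature bound becomes a global one.

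Section 2 collects facts about barriers. Section 3 presents the method and its guarantees. Section 4 gives worst-case examples, and Section 5 concludes.

We write $[n]=\{1,\dots,n\}$ and $|x|_r:=\sum_ir_i|x_i|$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Our algorithms are counted in real arithmetic operations, square roots, and evaluations of the barrier and its first two derivatives. We have not optimized the constants.

## 2 Preliminaries

A *$\nu$-self-concordant barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla F(x)^Th|\le\sqrt\nu\,\|h\|_x,\qquad\text{where }\|h\|_x^2:=h^T\nabla^2F(x)h .$$

The dual of the local norm is denoted by $\|\cdot\|_x^*$. Under Slater's condition, $-\ln\det X(x)$ is such a barrier for (2), with $\nu=m$ [19].

**Definition 2.1.** Let $\mu>0$. A point $x\in\operatorname{int}K$ is *$\mu$-centered for $c$* if $\|c/\mu+\nabla F(x)\|_x^*\le1/2$.

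**Assumption 2.1.** *The set $K$ is compact and convex with nonempty interior, $F$ is a $\nu$-self-concordant barrier for it, and a point $x^a$ centered for the zero cost is given.*

The point $x^a$ comes from the usual initial phase of an interior-point method. Starting from it, path following finds a $\mu$-centered point for $c$ in a number of steps polynomial in $\nu$ and $\log(2+\max_K|c^Tx|/\mu)$ [18, 19].

**Lemma 2.1** ([18, Chapter 4], [19, Chapter 2]). *We have $\nu\ge1$, and the following hold for $x\in\operatorname{int}K$.*

(a) *If $\|h\|_x<1$, then $x+h\in\operatorname{int}K$. If $\|h\|_x\le1/2$, then $F(x+h)\le F(x)+\nabla F(x)^Th+\|h\|_x^2$.*

(b) *If $y\in\operatorname{int}K$ and $s=\|y-x\|_x$, then*
$$(\nabla F(y)-\nabla F(x))^T(y-x)\ge\frac{s^2}{1+s},\qquad F(y)\ge F(x)+\nabla F(x)^T(y-x)+s-\ln(1+s).$$

(c) *If $y\in K$, then $\nabla F(x)^T(y-x)\le\nu$ and $F(\frac{x+y}2)\le F(x)+\nu\ln2$.*

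The next lemma follows the proof of the classical rounding theorem [18, Section 4.2], but keeps the linear term.

**Lemma 2.2.** *Let $x$ be $\mu$-centered for $c$. Then*

(a) $\|y-x\|_x\le8\nu+2c^T(y-x)/\mu$ *for all $y\in K$;*

(b) $c^Tx\le Q(c)+4\nu\mu$;

(c) $c^Ty+\mu F(y)\ge c^Tx+\mu F(x)-\mu$ *for all $y\in\operatorname{int}K$.*

*Proof.* Put $s=\|y-x\|_x$ and $z=(x+y)/2$. Lemma 2.1(c) at $z$ gives $\nabla F(z)^T(y-x)\le2\nu$. Lemma 2.1(b) gives
$$(\nabla F(z)-\nabla F(x))^T(y-x)\ge\frac{s^2}{2+s}\ge s-2.$$
Hence
$$s\le2\nu+2-\nabla F(x)^T(y-x)\le4\nu+c^T(y-x)/\mu+s/2,$$
which is (a). Part (b) follows from (a) and $s\ge0$. For (c), Lemma 2.1(b) gives
$$c^T(y-x)+\mu(F(y)-F(x))\ge\mu\big(s/2-\ln(1+s)\big)\ge-\mu.\qquad\square$$

Suppose that $x$ is not $\mu$-centered for $c$, and let $d=c/\mu+\nabla F(x)$. The *Newton step of length* $t\in(0,1/2]$ is $h=-t\,\nabla^2F(x)^{-1}d/\|d\|_x^*$. By Lemma 2.1(a),

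$$c^Th+\mu\big(F(x+h)-F(x)\big)\le-\mu\,(t/2-t^2). \tag{4}$$

For $t=1/4$ the right-hand side is $-\mu/16$.

## 3 The SAA method and approximation results

Since $Q$ is concave, raising the optimal value is a convex problem. The difficulty lies in lowering it. We first fix a level $v<Q(\bar c)$ and put

$$\Delta:=Q(\bar c)-v,\qquad\ell(x):=\bar c^Tx-v,$$

so that $\ell\ge\Delta$ on $K$. Call $x\in K$ a *witness* if $\ell(x)\le|x|_r$. A witness yields the cost $c_i=\bar c_i-r_i\operatorname{sgn}x_i$, which lies in $\mathcal C$ and has $Q(c)\le v$. If $x\in K$ is not a witness, then

$$c^Tx-v\ \ge\ \ell(x)-\tfrac12|x|_r\ >\ \tfrac12\ell(x)\ >\ \tfrac12|x|_r\qquad\text{for all }c\in\mathcal C_{1/2}. \tag{5}$$

By solving the nominal problem approximately, choose $\mu$ such that

$$8\delta\le\Delta\le9\delta,\qquad\text{where }\delta:=\nu\mu .$$

Let $x^0$ be $\mu$-centered for $\bar c/2$. Lemma 2.2(b) and (c) give

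$$\ell(x^0)\le17\delta,\qquad\tfrac12\ell(y)+\mu F(y)\ge\tfrac12\ell(x^0)+\mu F(x^0)-\mu\quad(y\in\operatorname{int}K). \tag{6}$$

For parameters $\sigma_i\ge4\delta/n$ with $\sum_i\sigma_i=180\delta$, the smoothed subproblem is

$$\min_{x\in\operatorname{int}K}\ \Psi(x):=\ell(x)-\frac12\sum_{i=1}^n\sqrt{r_i^2x_i^2+\sigma_i^2}+\mu F(x). \tag{7}$$

The function $\Psi-\mu F$ is concave, and its gradient is the cost vector $c(x)\in\mathcal C_{1/2}$ given by

$$c_i(x)=\bar c_i-\frac{r_i^2x_i}{2\sqrt{r_i^2x_i^2+\sigma_i^2}} .$$

We also put

$$J(x):=\{i:\ r_i|x_i|\le\sigma_i\},\qquad\Theta_x(h):=\sum_{i\in J(x)}\frac{r_i^2h_i^2}{\sigma_i}.$$

**Definition 3.1.** A point $x$ is *admissible* for (7) if it is $\mu$-centered for $c(x)$ and $\Theta_x(h)\le18\mu\|h\|_x^2$ for all $h$.

**Remark 3.1.** Every second-order stationary point of (7) is admissible, because $\nabla^2\Psi(x)\succeq0$ implies $\Theta_x(h)\le2^{5/2}\mu\|h\|_x^2$. In the semidefinite case, stationarity says that $Y=\mu X(x)^{-1}$ is dual feasible for $c(x)$. Thus $(c(x),x,Y)$ satisfies the smoothed Fischer–Burmeister constraints of [15], with parameter $\sqrt\mu$.

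The following lemma turns local information into a bound over all of $K$.

**Lemma 3.1.** *Let $x$ be admissible, and let $x'$ be $\mu$-centered for the reflected cost $c':=2\bar c-c(x)$. If neither $x$ nor $x'$ is a witness, then*

$$|x|_r\le44\delta,\qquad\sum_{i\in J(x)}r_i|y_i|\le291\sqrt\nu\;\ell(y)\quad\text{for all }y\in K. \tag{8}$$

*Proof.* Write $c=c(x)$. Since $c'\in\mathcal C_{1/2}$, Lemma 2.2(b) and (5) give
$$Q(c')-v\ge c'^Tx'-v-4\delta>\Delta/2-4\delta\ge0 .$$
As $c+c'=2\bar c$, it follows that
$$c^Ty-v=2\ell(y)-(c'^Ty-v)\le2\ell(y)\qquad(y\in K). \tag{9}$$
In particular $Q(c)-v\le2\Delta\le18\delta$. By (5) and Lemma 2.2(b),
$$\tfrac12|x|_r<c^Tx-v\le22\delta,$$
which proves the first inequality.

Now fix $y\in K$. From (9) and $c^Tx>v$ we get $c^T(y-x)\le2\ell(y)$. Lemma 2.2(a) and $8\nu\mu\le\ell(y)$ then give
$$\|y-x\|_x\le8\nu+4\ell(y)/\mu\le5\ell(y)/\mu .$$
By the Cauchy–Schwarz inequality and admissibility,
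$$\sum_{i\in J(x)}r_i|y_i-x_i|\le\sqrt{180\delta\cdot\Theta_x(y-x)}\le\sqrt{3240\,\nu\mu^2}\cdot\frac{5\ell(y)}{\mu}\le285\sqrt\nu\,\ell(y).$$
Adding $|x|_r\le44\delta\le6\ell(y)$ proves the second inequality. $\square$

Admissible points can be found by descent inside Dikin ellipsoids, as in Ye's work on second-order points [26].

**Lemma 3.2.** *Starting from $x^0$, one finds either a witness or a pair $x,x'$ as in Lemma 3.1 in $O(n+\nu)$ steps. Each step takes $O(1)$ barrier evaluations and $O(n^3)$ operations.*

*Proof.* We stop as soon as an iterate is a witness.

If the current point $x$ is not $\mu$-centered for $c(x)$, take the Newton step of length $1/4$. By (4) and the concavity of $\Psi-\mu F$, this lowers $\Psi$ by at least $\mu/16$.

If $x$ is centered but not admissible, symmetric Gaussian elimination finds $h$ with $\Theta_x(h)>18\mu\|h\|_x^2$. Scale $h$ so that
$$\Theta_x(h)=\theta:=\frac{\delta}{4(n+\nu)}.$$
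Since $\theta\le\mu/4$, we have $\|h\|_x\le1/2$. Since $\theta\le\sigma_i/16$, we have $r_i|h_i|\le\sigma_i/4$ for $i\in J(x)$. On $|s|\le5\sigma_i/4$, the second derivative of $\sqrt{s^2+\sigma_i^2}$ is at least $(16/41)^{3/2}/\sigma_i\ge4/(17\sigma_i)$. Using convexity for the other indices and Lemma 2.1(a) for $F$, we obtain
$$\tfrac12\big(\Psi(x+h)+\Psi(x-h)\big)-\Psi(x)\le-\frac\theta{17}+\mu\|h\|_x^2\le-\frac\theta{306}.$$
Move to the better of $x\pm h$.

If $x$ is not a witness, then $\Psi(x)\ge\frac12\ell(x)+\mu F(x)-90\delta$. Also $\Psi(x^0)\le\ell(x^0)+\mu F(x^0)-90\delta$. By (6), $\Psi$ can therefore fall by at most $10\delta$ before a witness appears. So the descent ends within $O(n+\nu)$ steps.

To find $x'$, take Newton steps of length $1/4$ for $c'$, starting from $x^0$. The function $c'^Ty-v+\mu F(y)$ starts at a value of at most $\frac32\ell(x^0)+\mu F(x^0)$. By (5) and (6), it can fall by at most $18\delta$ before a witness appears. By (4), this takes $O(\nu)$ steps. $\square$

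Inequality (8) controls only the coordinates in $J(x)$. To cover all of them, we reweight the smoothing parameters as in boosting [8].

**Algorithm 3.1.** Set $w=(1,\dots,1)$ and repeat the following $T=\lfloor7\ln n\rfloor+1$ times.

1. Put $\sigma_i=\delta\,\big(176\,w_i/\sum_jw_j+4/n\big)$.
2. Find an admissible point $x$ and a point $x'$ that is $\mu$-centered for $2\bar c-c(x)$. If a witness is met, return its cost vector and stop.
3. Multiply $w_i$ by $3$ for each $i\notin J(x)$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $\rho=600\sqrt\nu$. If some $c\in\mathcal C_{1/\rho}$ has $Q(c)\le v$, then Algorithm 3.1 returns a vector $\hat c\in\mathcal C$ with $Q(\hat c)\le v$, whichever points are chosen in Step 2. With the descent of Lemma 3.2, it takes $O((n+\nu)\log(2n))$ steps from $x^0$.*

*Proof.* Suppose that no witness is met. In each round, Lemma 3.1 gives
$$176\,\delta\sum_{i\notin J(x)}\frac{w_i}{\sum_jw_j}\le\sum_{i\notin J(x)}\sigma_i\le|x|_r\le44\delta .$$
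So at most a quarter of the weight is tripled, and the final total weight is at most $n(3/2)^T$.

An index that lies outside $J(x)$ in at least $T/2$ rounds has final weight at least $3^{T/2}$. This would force $(4/3)^{T/2}\le n$, which is false for $T>7\ln n$. Hence every index lies in $J(x)$ in more than half of the rounds. Summing (8) over the rounds gives
$$|y|_r\le582\sqrt\nu\,\ell(y)\qquad(y\in K).$$
For $c\in\mathcal C_{1/\rho}$ and $y\in K$ we conclude that $c^Ty-v\ge\ell(y)-|y|_r/\rho>0$. Thus $Q>v$ on $\mathcal C_{1/\rho}$, contrary to the hypothesis. The step count follows from Lemma 3.2. $\square$

We now return to problem (1).

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and let $\rho=600\sqrt\nu$. Given a bound $L$ for $|c^Tx|$ on $\mathcal C\times K$ and a tolerance $\varepsilon>0$, a deterministic algorithm computes $\hat c\in\mathcal C$ with*
$$|Q(\hat c)-v^*|\ \le\ e_\rho+\varepsilon\ \le\ \min_{c\in\mathcal C_{1/\rho}}|Q(c)-v^*|+\varepsilon .$$
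*Its number of operations is polynomial in $n$, $\nu$ and $\log(2+L/\varepsilon)$.*

*Proof.* We maintain numbers $v_-,v_+$ and a vector $c^-\in\mathcal C$ such that $Q\ge v_-$ on $\mathcal C_{1/\rho}$ and $Q(c^-)\le v_+$. Initially $v_-=-L$, $c^-=\bar c$, and $v_+\in[Q(\bar c),Q(\bar c)+\varepsilon/4]$.

While $v_+-v_->\varepsilon$, run Algorithm 3.1 at the midpoint $v$. Here $\Delta\ge\varepsilon/4$, so $\mu$ and $x^0$ are found in polynomially many steps. If a vector is returned, it becomes $c^-$ and we set $v_+=v$. Otherwise Theorem 3.1 allows us to set $v_-=v$. At the end, $Q(c^-)\le\min_{\mathcal C_{1/\rho}}Q+\varepsilon$.

Approximate forward solutions are approximate supergradients of $Q$. The ellipsoid method [10] therefore finds $c^+\in\mathcal C$ with $Q(c^+)\ge\max_{\mathcal C}Q-\varepsilon$. The interval with endpoints $Q(c^-)$ and $Q(c^+)$ is then within $e_\rho+\varepsilon$ of $v^*$.

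Evaluate $Q$ to accuracy $\varepsilon$. If the computed values at $c^\pm$ do not bracket $v^*$, return the endpoint whose computed value is nearer. Otherwise bisect the segment $[c^-,c^+]$, along which $Q$ is $2L$-Lipschitz, down to relative length $\varepsilon/(2L)$. In both cases the residual is at most $e_\rho+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. $\square$

We turn to the stochastic model. Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and let $X_N(x)=\frac1N\sum_kX(\xi_k,x)$. Write $K_N$ and $Q_N$ for the corresponding feasible set and value function.

**Assumption 3.1.** *The matrices in (2) are integrable, $K$ is bounded, and $E:=X(x^\circ)\succ0$ for some $x^\circ$.*

Put
$$W_k(x):=E^{-1/2}\big(X(\xi_k,x)-X(x)\big)E^{-1/2},\qquad\eta_N:=\max_{x\in K}\Big\|\frac1N\sum_{k=1}^NW_k(x)\Big\|,$$
and let $\omega:=\max\{c^T(x-y):c\in\mathcal C,\ x,y\in K\}$.

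A covering argument on $K$ [20] gives a sample size that grows with $n$. The next lemma avoids this by using the barrier as a potential, an idea taken from online learning [1].

**Lemma 3.3.** *Suppose that Assumption 3.1 holds and that, w.p.1, $\|W_1(x)\|\le\kappa$ for all $x\in K$. Then for $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\eta_N\le10\kappa\sqrt{\frac{m+\ln(1/\beta)}N}.$$

*Proof.* Let $z$ be the minimizer of $F=-\ln\det X$, and define
$$G(s):=\max_x\{s^T(x-z)-F(x)+F(z)\}.$$
Then $G(0)=0$, and $\nabla^2G(s)=\nabla^2F(x)^{-1}$ at the maximizer $x$. By Lemma 2.1(c),
$$G(s)\ge\tfrac12\max_{y\in K}s^T(y-z)-m\ln2. \tag{10}$$

Fix a unit vector $p\in\mathbb R^m$ and a sign, and write
$$\zeta_k(x):=\pm p^TW_k(x)p=\zeta_k(z)+a_k^T(x-z).$$
These affine functions are independent, have mean zero, and are bounded by $\kappa$ in absolute value on $K$. Every unit Dikin ellipsoid lies in $K$, so $\|a_k\|_x^*\le\kappa$ for all $x$. Hence
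$$G(s+ta_k)\le G(s)+t\nabla G(s)^Ta_k+t^2\kappa^2/2.$$
Conditioning successively gives $\mathbb E\,G(t\sum_ka_k)\le Nt^2\kappa^2/2$. With $t=\kappa^{-1}\sqrt{m/N}$, inequality (10) yields
$$\mathbb E\max_K\sum_k\zeta_k\le(1+2\ln2)\,\kappa\sqrt{mN}.$$

By the bounded differences inequality, the maximum exceeds its mean by $u$ with probability at most $\exp(-u^2/(2N\kappa^2))$. The unit sphere has a $1/4$-net of at most $9^m$ points, and every symmetric $M$ satisfies $\|M\|\le2\max|p^TMp|$ over this net [23]. A union bound gives, with probability at least $1-\beta$,
$$\eta_N\le\frac{2\kappa}{\sqrt N}\Big((1+2\ln2)\sqrt m+\sqrt{2\ln(2\cdot9^m/\beta)}\Big).$$
This implies the stated bound. $\square$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and let $\rho=600\sqrt m$. If $\eta_N\le1/4$, then $K_N$ is bounded and strictly feasible, and the output $\hat c_N$ of Theorem 3.2 for $K_N$, with tolerance $\varepsilon_N$, satisfies*
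$$|Q(\hat c_N)-v^*|\le e_\rho+4\omega\eta_N+\varepsilon_N. \tag{11}$$
*Consequently:*

(a) *If $\varepsilon_N\to0$, then w.p.1 every accumulation point of $\hat c_N$ has residual at most $e_\rho$. It is a global solution of (1) whenever $v^*\ge\min_{\mathcal C_{1/\rho}}Q$.*

(b) *Under the noise bound of Lemma 3.3, let $\epsilon\in(0,1]$ and $N\ge1600\kappa^2\epsilon^{-2}(m+\ln(1/\beta))$. Then the residual is at most $e_\rho+\epsilon\omega+\varepsilon_N$ with probability at least $1-\beta$.*

*Proof.* Write $\eta=\eta_N$. We have $X_N(x^\circ)\succeq(1-\eta)E\succ0$. For $y\in K$, the point $x=(1-\eta)y+\eta x^\circ$ has $X(x)\succeq\eta E$, so $x\in K_N$. Thus $Q_N\le Q+\eta\omega$ on $\mathcal C$.

For $y\in K_N\setminus K$, choose $t\in(0,1)$ such that $x=(1-t)y+tx^\circ$ lies on the boundary of $K$. Then $X(x)$ is singular and $X(x)\succeq(t(1-\eta)-\eta)E$. Hence $t\le\eta/(1-\eta)$, and
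$$y=x+\frac t{1-t}(x-x^\circ),\qquad\frac t{1-t}\le2\eta .$$
So $K_N$ is bounded and $Q_N\ge Q-2\eta\omega$ on $\mathcal C$.

Replacing $Q$ by $Q_N$ therefore changes both the residual and the quantity (3) by at most $2\eta\omega$. This proves (11). The strong law of large numbers for the $n+1$ coefficient matrices gives $\eta_N\to0$ w.p.1, which proves (a). Lemma 3.3 gives (b). $\square$

The reflection step also applies to arbitrary quadratic objectives.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds. Let $f$ be a quadratic function, possibly indefinite, with extreme values $f_{\min}$ and $f_{\max}$ on $K$. A deterministic algorithm finds, in a number of operations polynomial in $n$ and $\nu$, a point $\hat x\in K$ with*
$$f(\hat x)-f_{\min}\le\Big(1-\frac1{2400\,\nu}\Big)(f_{\max}-f_{\min}).$$

*Proof.* Put $V=f_{\max}-f_{\min}$, which we may assume positive, and $H=\nabla^2f$. Since $x\pm h\in K$ when $\|h\|_x\le1$, we have
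$$\|\nabla f(x)\|_x^*\le V/2,\qquad|h^THh|\le2V\|h\|_x^2. \tag{12}$$
Choose coordinates in which $x^a=0$ and $\nabla^2F(0)=I$. By Lemma 2.2, $K$ lies in the ball of radius $8\nu$, and $F\ge F(0)-1$. Hence the computable number
$$\bar V:=16\nu\|\nabla f(0)\|+64\nu^2\|H\|_F$$
satisfies $V\le\bar V\le136\nu^2\sqrt n\,V$.

For each $\mu=\bar V,\bar V/2,\bar V/4,\dots$ down to $\bar V/(10^6\nu^4\sqrt n)$, descend on $f+\mu F$ from $0$ as follows.

- If $x$ is not $\mu$-centered for $\nabla f(x)$, take the Newton step of length $\mu/(4(\mu+\bar V))$. By (4) and (12), the decrease is at least $\mu^2/(16(\mu+\bar V))$.
- If some $h$ with $\|h\|_x=1/2$ has $h^THh<-\mu$, move to the better of $x\pm h$. By Lemma 2.1(a), the decrease is at least $\mu/4$.

The total decrease is at most $V+\mu$. After polynomially many steps we thus reach a point $x$ that is $\mu$-centered for $c:=\nabla f(x)$ and satisfies $H\succeq-4\mu\nabla^2F(x)$.

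For every $y\in K$,
$$c^T(y-x)=4f\big(\tfrac{x+y}2\big)-3f(x)-f(y). \tag{13}$$
In particular $|c^T(y-x)|\le4V$, so polynomially many further steps give a point $x'$ that is $\mu$-centered for $-c$. We return the best of all the points $x,x'$ obtained in this way.

One of the values tried satisfies $V/(2400\nu^2)\le\mu\le V/(1200\nu^2)$. For this value, put $\gamma=f_{\max}-\min\{f(x),f(x')\}$ and suppose that $\gamma\le\nu\mu$. By (13), $c^T(x'-x)\le4\gamma\le4\nu\mu$. Lemma 2.2(b), applied to $x$ and to $x'$, gives
$$-4\nu\mu\le c^T(y-x)\le8\nu\mu\qquad(y\in K).$$
By Lemma 2.2(a), $\|y-x\|_x\le24\nu$ for all $y\in K$. Taking for $y$ a minimizer of $f$ and expanding at $x$, we get
$$V\le\gamma+4\nu\mu+2\mu(24\nu)^2\le1157\nu^2\mu<V,$$
a contradiction. Hence $\gamma>\nu\mu\ge V/(2400\nu)$. $\square$

## 4 Worst-case examples

This section examines how far the preceding bounds can be improved. The first construction attaches thin spikes to a ball, as in [5], and indexes them by a list-decodable code, following the idea of Dobzinski and Vondrák [7]. What is new is that the spikes can be hidden from a self-concordant barrier.

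We use the following result of Guruswami and Sudan [11]. Given $M$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kM}$ of them can be listed in time polynomial in $M$ and $q$.

**Theorem 4.1.** *Let $j\ge6$ be an integer and $\nu=16j^2$. To every Boolean formula one can associate a compact convex set $K$, a $\nu$-self-concordant barrier $F$ minimized at $0$, a box $\mathcal C$ and a target $v^*$ with the following properties.*

(a) *At each rational point, closed-form expressions for $F$, $\nabla F$ and $\nabla^2F$ can be computed in time polynomial in $j$ and the lengths of the formula and the point.*

(b) *If the formula is satisfiable, then $Q(c)=v^*$ for some $c\in\mathcal C_{24/\sqrt\nu}$, and $\max_K\|x\|^2\ge\nu^2/2304$.*

(c) *If it is unsatisfiable, then $Q\ge v^*+3$ on $\mathcal C$, and $\max_K\|x\|^2=\nu/8$.*

*Hence, unless P = NP, no polynomial-time algorithm for general barriers achieves the factor $\sqrt\nu/24$ in Theorem 3.2, or the fraction $300/\nu$ in Theorem 3.4. If the set and barrier are given by an oracle, then for fixed $\nu$ either task needs $2^{\Omega(\sqrt n)}$ queries for infinitely many $n$, even with randomization.*

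*Proof.* Let the formula have $k$ variables. Put $\lambda=j^2$ and $R=\lambda+1$. Let $q$ be the least power of $4$ with $q\ge64kR^6$, and let $n=q^2$.

*The code.* For $a\in\{0,1\}^k$, let $P_a\in\mathbb F_q[t]$ have coefficient vector $a$, and define
$$u_a(t,s)=q^{-1}(-1)^{\operatorname{Tr}(sP_a(t))}\qquad(t,s\in\mathbb F_q),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. These are unit vectors, and $0\le u_a^Tu_b\le k/q$ for $a\ne b$.

For $\|x\|<R$, call $u_a$ *active* at $x$ if $|u_a^Tx|>1$. The Gram matrix of $M$ codewords has norm at most $1+Mk/q$. If all $M$ are active, then $M\le R^2(1+Mk/q)$, so $M\le2R^2$. It follows that
$$\sum_{u\text{ active}}(u^Th)^2\le\Big(1+\frac1{2R^2}\Big)\|h\|^2. \tag{14}$$

*The barrier.* Define an even $C^3$ function $g$ by
$$g(0)=g'(0)=0,\qquad g''(s)=\frac1{1+(|s|-1)_+^2}.$$
Then $|g'''|\le2(g'')^{3/2}$ and $g(s)\le3|s|$, and $g''\ge R^{-2}$ on $[-R,R]$. The function $\chi(s)=s^2/2-g(s)$ is nonnegative and vanishes on $[-1,1]$.

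Let $\mathcal U$ be the set of codewords of satisfying assignments, and put
$$\Gamma(x):=\tfrac12\|x\|^2-\sum_{u\in\mathcal U}\chi(u^Tx)\qquad(\|x\|<R).$$
With sums taken over the active members of $\mathcal U$, inequality (14) gives
$$D^2\Gamma(x)[h,h]=\|h\|^2-\sum(u^Th)^2+\sum g''(u^Tx)(u^Th)^2\ \ge\ \tfrac12\sum g''(u^Tx)(u^Th)^2 .$$
So $\Gamma$ is convex, and
$$|D^3\Gamma(x)[h,h,h]|\le2\Big(\sum g''(u^Tx)(u^Th)^2\Big)^{3/2}\le6\big(D^2\Gamma(x)[h,h]\big)^{3/2}.$$
On the unit ball, $\Gamma=\frac12\|x\|^2$. Convexity then gives $\Gamma(x)\ge\max\{0,\|x\|-\frac12\}$. Thus $K:=\{\Gamma\le\lambda\}$ is compact.

Let $\Phi=-\ln(\lambda-\Gamma)$, and put $\alpha=D\Gamma[h]/(\lambda-\Gamma)$ and $b=D^2\Gamma[h,h]/(\lambda-\Gamma)$. Then $D\Phi[h]=\alpha$ and $D^2\Phi[h,h]=\alpha^2+b$, while
$$|D^3\Phi[h,h,h]|\le2|\alpha|^3+3|\alpha|b+6\sqrt\lambda\,b^{3/2}\le8\sqrt\lambda\,(\alpha^2+b)^{3/2}.$$
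Hence $F:=16\lambda\,\Phi$ is a self-concordant barrier with parameter $16\lambda=\nu$, and it is minimized at $0$.

*Part (a).* Since $g$ is elementary, it suffices to list the active codewords. Put
$$\hat x(t,y)=q^{-1/2}\sum_sx(t,s)(-1)^{\operatorname{Tr}(sy)}.$$
Then $\|\hat x\|=\|x\|<R$ and $u_a^Tx=q^{-1/2}\sum_t\hat x(t,P_a(t))$. The set $S=\{(t,y):|\hat x(t,y)|>1/(2\sqrt q)\}$ has at most $4R^2q$ points.

The entries outside $S$ contribute at most $1/2$ to $|u_a^Tx|$. By the Cauchy–Schwarz inequality, if $u_a$ is active then the graph of $P_a$ contains more than $q/(4R^2)\ge\sqrt{k|S|}$ points of $S$. List decoding finds all such $a$, and each can be tested against the formula.

*Parts (b) and (c).* Take $\bar c=0$, $r_i=1/q$ and $v^*=-2j$. Then $|x|_r\le\|x\|$, $|u_a|_r=1$, and $\min_{\mathcal C_\tau}Q=-\tau\max_K|x|_r$.

If $u\in\mathcal U$, then $\Gamma(su)\le g(s)\le3|s|$, so $(\lambda/3)u\in K$. The target is therefore attained in $\mathcal C_{6/j}$, which proves (b). If $\mathcal U$ is empty, then $K$ is the ball of radius $\sqrt2\,j$. Since $(2-\sqrt2)j\ge3$, this proves (c).

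*Consequences.* Run a method of factor $\sqrt\nu/24$ with tolerance $1$, and evaluate $Q$ approximately at its output by convex optimization [10]. This distinguishes (b) from (c). A method gaining the fraction $300/\nu$ for $f=-\|x\|^2$ also does so, since $300\nu/2304>\nu/8$.

The construction works for any set $\mathcal U$ of codewords. For the oracle bound, compare $\mathcal U=\emptyset$ with $\mathcal U=\{u_a\}$ for a uniformly random $a$. A query gets the same answer in both cases unless $u_a$ is active there, and at most $2R^2$ codewords are active at any point. So distinguishing the cases with probability $2/3$ needs at least $2^k/(6R^2)$ queries. Finally, $k\ge\sqrt n/(256R^6)$. $\square$

The second example shows that a better ellipsoidal rounding cannot give the factor $O(\sqrt m)$ for matrix inequalities, even after symmetrization. It uses the mutually unbiased bases of [24].

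**Proposition 4.1.** *For every odd prime $p$ there is a bounded, strictly feasible linear matrix inequality of order $m=2p$ whose solution set $K$ has the following property. If a centered ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq K-K\subseteq\varrho\,\mathcal E$, then $\varrho\ge(m-2)/12$.*

*Proof.* For $a,b\in\mathbb F_p$, define $\phi_{a,b}\in\mathbb C^p$ by $\phi_{a,b}(t)=p^{-1/2}e^{2\pi\mathrm i(at^2+bt)/p}$. Each value of $a$ gives an orthonormal basis. By the Gauss sum formula, vectors from different bases have inner product of modulus $p^{-1/2}$. Let $\mathcal V$ and $\mathcal W$ be disjoint unions of $(p-1)/2$ bases each. Both contain $M=p(p-1)/2$ vectors.

The matrix $H=\big(p(\psi^*\phi)^2\big)_{\psi\in\mathcal W,\phi\in\mathcal V}$ has entries of modulus one. The pair $(s+t,s^2+t^2)$ determines $\{s,t\}$, so Parseval's identity gives
$$\sum_{a,b}|\langle S,\phi_{a,b}\otimes\phi_{a,b}\rangle|^2\le2\|S\|_F^2\qquad\text{for all }S\in\mathbb C^{p\times p}.$$
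Hence $\|H\|\le2p$, and the nuclear norm satisfies $\|H\|_*\ge\|H\|_F^2/\|H\|\ge M^2/(2p)$.

Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and write $Z_z\in\mathbb S^{2p}$ for the real outer product of $z$ with itself. Define real-linear maps on $\mathbb S^{2p}$ by $N_\psi(Z_z)=p|\psi^*z|^2$ and $L_\psi(Z_z)=p(\psi^*z)^2$. Let
$$K=\{Z\succeq0:\ N_\psi(Z)=1\text{ for all }\psi\in\mathcal W\},$$
viewed in its affine hull. Its elements have trace one, it contains $I/(2p)$, and $|L_\psi|\le1$ on it.

For $\phi\in\mathcal V$, the matrix $D_\phi=Z_\phi-Z_{\mathrm i\phi}$ lies in $K-K$, and $L_\psi(D_\phi)=2H_{\psi\phi}$. In the Euclidean structure defined by $\mathcal E$, each $D_\phi$ has norm at most $\varrho$, and the real and imaginary parts of each $L_\psi$ have norm at most $2$. This factorization gives $2\|H\|_*\le2\sqrt2\,\varrho M$. Therefore $\varrho\ge(p-1)/(4\sqrt2)\ge(m-2)/12$. $\square$

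**Remark 4.1.** The order $\sqrt{m/N}$ of the error in $Q_N$ is also attained. Minimize $t$ subject to $x\in[-1,1]^d$ and $\mathbb E[\xi]^Tx\le t\le2$, where $\xi$ is uniform on the $2d$ signed coordinate vectors. Here $m=2d+2$, and $\kappa=1$ for $x^\circ=(0,1)$. The true value is $0$, while the SAA value is $-\|\frac1N\sum_k\xi_k\|_1$. For $N\ge d$, each coordinate $S$ of $\sum_k\xi_k$ has $\mathbb ES^2=N/d$ and $\mathbb ES^4\le4(N/d)^2$. Hölder's inequality gives $\mathbb E|S|\ge\frac12\sqrt{N/d}$, so the expected error is at least $\frac12\sqrt{d/N}$.

## 5 Concluding remarks

For compact convex sets accessed through a $\nu$-self-concordant barrier, the best approximation factor for the box-constrained inverse optimal value problem, as a function of $\nu$, has order $\sqrt\nu$. The best range-relative ratio for quadratic programming has order $1/\nu$. Both are attained by local computations. For the model of [15], with a bounded and strictly feasible forward problem, this gives a global guarantee without strict complementarity or globally solved subproblems. With bounded noise it also gives a finite sample size.

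The factor $O(\sqrt m)$ improves on the dimension-based factor when $n/\log n$ is much larger than $m$. The constants are large, and no practical speedup is claimed. We also prove no computational lower bound for explicitly given matrix inequalities. A natural next step is the model in which the target is the expected optimal value of a random program.
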